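# The Price of Never Forgetting: Tight Round Complexity of Top-k Error Accumulation with ℓp-Bounded Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

One analysis of FetchSGD clears its error accumulators on a sliding window, while the implementation keeps a single accumulator throughout training. We determine what never clearing costs for true top-$k$, the algorithm that FetchSGD becomes when its sketch is exact. Consider smooth non-convex objectives whose gradients have $\ell_p$ norm at most $G$, where $1\le p<2$. Let $N$ be the worst-case order of the number of gradient descent steps needed to reach a small gradient norm $\epsilon$, and let $s=(G/\epsilon)^{2p/(2-p)}$. Assume exact gradients, high dimension, $k\le s$, and the best constant step size and momentum. An accumulator that is never cleared needs $\Theta(sN^{1/(2-p)}/k)$ rounds if the $\ell_p$ bound holds everywhere, and $\Theta(sN^{p/(2-p)}/k)$ rounds if it holds only at the iterates. Periodic clearing needs $\Theta(sN/k)$ rounds, which is optimal among deterministic methods that see only gradients at their iterates and change $k$ weights per round. So forgetting saves a polynomial factor exactly when $p>1$. The upper bounds extend to stochastic gradients, and the first two lower bounds extend to FetchSGD with any sufficiently large sketch.

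## 1 Introduction

A federated server can reduce download traffic by changing only $k$ of the $d$ model weights in each round. FetchSGD (Rothchild et al., 2020) does this with error accumulation. It adds incoming gradients to a sketched accumulator, applies the $k$ largest entries, and saves the rest for later. Its authors call the version with exact recovery *true top-$k$*.

They give two analyses. The first assumes that the accumulator always has a heavy coordinate, which is a condition on the internal state of the algorithm. The second makes an assumption only on the gradients, but it modifies the algorithm to clear its accumulators periodically, and it gives the slower rate $T^{-1/3}$. Their experiments use no such windows. This leaves a basic question: **when only the gradients are known to be compressible, does the server need to forget?**

We answer this question for true top-$k$, measuring compressibility by a bound $\|\nabla f\|_p\le G$ with $1\le p<2$. With $N$ and $s$ as in the abstract, exact gradients, tuned constant hyperparameters, large $d$ and $k\le s$, the worst-case numbers of rounds are as follows. Each entry is tight up to a factor depending only on $p$.

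| Accumulator | Where the $\ell_p$ bound holds | Rounds | Dependence on $\epsilon$ at $p=3/2$ |
|---|---|---|---|
| never cleared | at the iterates | $sN^{p/(2-p)}/k$ | $\epsilon^{-12}$ |
| never cleared | everywhere | $sN^{1/(2-p)}/k$ | $\epsilon^{-10}$ |
| cleared periodically | either | $sN/k$ | $\epsilon^{-8}$ |

Three conclusions follow. First, **ordinary error accumulation converges at a dimension-free rate** for every $p<2$, with no assumption on the accumulator. Second, **it is polynomially suboptimal for every $p>1$**, and neither momentum nor a very large sketch repairs this. Third, **an assumption along the optimization path is strictly weaker than the same assumption everywhere** when $p>1$: the two give different exponents. Our theorems also give the tight dependence on $d$ for all $d\ge s$.

The sliding-heavy assumption of Rothchild et al., in an almost-sure form with conditionally centered noise, falls under $p=1$. Under it, true top-$k$ reaches the rate $T^{-1/2}$ without any window.

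## 2 Related Work

### 2.1 Error Feedback

The standard analyses treat top-$k$ as a contraction with parameter $k/d$ (Stich et al., 2018; Karimireddy et al., 2019). This gives $O(N(d/k+\sigma^2/\epsilon^2))$ rounds with noise variance $\sigma^2$ (Stich and Karimireddy, 2020). Our upper bounds modify the virtual sequence used in these works.

Known tightness results concern classes of compressors. Huang et al. (2022) prove lower bounds for worst-case contractive compressors. Berg Thomsen et al. (2025) give a tight analysis for contractive compressors on strongly convex objectives. They find that, for one agent with exact gradients, omitting error feedback is faster. These results do not address compressible gradients.

Moayedikia (2026) bounds the error buffer independently of the dimension for a different recursion, which has compressed momentum and a decaying buffer. The resulting convergence bound has an additive floor.

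### 2.2 Structured Gradients

Shi et al. (2019) improve the contraction factor under a condition on the shape of the error-corrected gradient. Their factor still depends on $k/d$. Unbiased sparsification (Wangni et al., 2018) has variance controlled by the $\ell_1$ norm of the stochastic gradient. Our bound for $p=1$ has a similar form but allows dense noise. Gattani et al. (2024) assume power-law gradients and show that a different sketched method converges to a neighborhood of stationarity.

To our knowledge, no earlier work determines the complexity of top-$k$ with ordinary error accumulation under an $\ell_p$ bound, or separates it polynomially from the windowed version.

### 2.3 Constructing Hard Objectives

We follow the known strategy of fixing a trajectory on which the gradient stays large and then fitting an objective to it (Drori and Shamir, 2020; Chewi et al., 2023). Our fitting step uses the regularization of Lasry and Lions (1986). The new ingredient is that the delayed updates of top-$k$ create the room needed to fit the objective, without any noise.

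## 3 True Top-k

### 3.1 Setup

An *objective* is an $L$-smooth function $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le D$. Training starts at $w_0=0$. In round $t\ge1$, the aggregate of the client gradients is
$$g_t=\nabla f(w_{t-1})+\xi_t .$$
Conditionally on the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$. Gradients are *exact* if $\sigma=0$.

Unmarked norms are Euclidean, and $v(i)$ is coordinate $i$ of $v$. We fix $p\in[1,2)$ and set $1/p'=1-1/p$. The constants $c,C>0$ depend only on $p$, and $\lesssim$ hides absolute constants. For a run of $T$ rounds, let
$$R^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2 .$$
An objective *stalls* a method for $T$ rounds if, with exact gradients, $\|\nabla f(w_t)\|\ge\epsilon$ for all $t<T$.

### 3.2 Algorithm

Let $1\le k\le d$. True top-$k$, with step size $\eta>0$ and momentum $\rho\in[0,1)$, starts from $u_0=e_0=0$ and repeats
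$$
\begin{aligned}
u_t&=\rho u_{t-1}+g_t, & q_t&=e_{t-1}+\eta u_t, & \Delta_t&=\operatorname{Top}_k(q_t),\\
e_t&=q_t-\Delta_t, & w_t&=w_{t-1}-\Delta_t .
\end{aligned}
$$
Ties are broken by index. We call this the *vanilla* method. The *windowed* method also replaces $e_t$ by zero whenever $t$ is a multiple of a window length $I$. It is a single-accumulator version of the clearing scheme of Rothchild et al.

## 4 Theory

Define
$$N=\frac{LD}{\epsilon^2},\qquad s=\Big(\frac G\epsilon\Big)^{2p/(2-p)} .$$
The number $s$ is an effective sparsity: a vector with $\ell_p$ norm $G$ is within Euclidean distance $\epsilon$ of a $\lceil s\rceil$-sparse vector. Theorems 1–4 assume $N\ge4$, $G\ge16\epsilon$ and $d\ge s$. For $\alpha\in[0,1)$, put
$$
m_\alpha=\min\{sN^{\alpha/(1-\alpha)},\ s^{1-\alpha}d^{\alpha}\},
\qquad
T_\alpha=N\Big(1+\frac{m_\alpha}{k}\Big).
$$
Each scenario below has complexity $T_\alpha$ for its own value of $\alpha$. Proofs are in the Appendix.

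### 4.1 Scenario 1: Compressible Along the Path

**Assumption 1.** Almost surely, $\|\nabla f(w_t)\|_p\le G$ for all $t<T$.

**Theorem 1 (Scenario 1).** Let $\alpha=2-2/p$.

1. For a suitable $\eta$ and $T\le C(T_\alpha+N\sigma^2/\epsilon^2)$, every run of the vanilla method with $\rho=0$ that satisfies Assumption 1 has $R<\epsilon$.
2. For every $\eta$, $\rho$ and $T\le cT_\alpha$, some objective stalls the vanilla method for $T$ rounds while Assumption 1 holds.

In the main construction, every gradient on the path is the same vector, with one large coordinate and a long, faint tail. The tail builds up in the accumulator and is later released in large pieces. An objective can rise by order $L\|\Delta_t\|^2$ across such an update while having the same gradient at both ends. These rises cancel the descent along the large coordinate.

### 4.2 Scenario 2: Compressible Everywhere

**Assumption 2.** $\|\nabla f(w)\|_p\le G$ for every $w\in\mathbb R^d$.

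**Theorem 2 (Scenario 2).** Let $\alpha=p-1$.

1. For a suitable $\eta$ and $T\le C(T_\alpha+N\sigma^2/\epsilon^2)$, the vanilla method with $\rho=0$ has $R<\epsilon$ on every objective satisfying Assumption 2.
2. For every $\eta$, $\rho$ and $T\le cT_\alpha$, some objective satisfying Assumption 2 stalls the vanilla method for $T$ rounds.

Assumption 2 makes $f$ Lipschitz in $\ell_{p'}$. This limits how far many small delayed updates can jointly raise the objective, and it accounts for the smaller exponent.

### 4.3 Scenario 3: Windowed Accumulation

**Theorem 3 (Scenario 3).** Let $\alpha=0$, so that $T_0=N(1+s/k)$.

1. For a suitable $\eta$ and $T\le C(T_0+N\sigma^2/\epsilon^2)$, every run of the windowed method with $\rho=0$ and $I=\lceil 1/(\eta L)\rceil$ that satisfies Assumption 1 has $R<\epsilon$.
2. Consider any deterministic method that sees only the gradients at its iterates and changes at most $k$ coordinates per round. For every $T\le T_0/4$, some objective satisfying Assumption 2 stalls it for $T$ rounds.

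### 4.4 Schedules, Sketches and Heavy Hitters

In high dimension, the lower bound of Scenario 1 survives arbitrary schedules, up to logarithms.

**Theorem 4.** Run the vanilla method with any fixed sequences $\eta_t,\rho_t\ge0$. Let $\lambda=1+\log_2(kT)$, and suppose that
$$N\ge40\lambda^2,\qquad kT\le\min\{d,\ c\,s\,(N/\lambda)^{p/(2-p)}\}.$$
Then some objective stalls the method for $T$ rounds while Assumption 1 holds.

**Corollary 1 (Large sketches).** The lower bounds of Theorems 1, 2 and 4 hold with probability at least $1-\delta$ for FetchSGD (Algorithm 1 of Rothchild et al.) whenever its Count Sketch has at least $8\max\{s,kT+1\}$ columns and at least $4\ln(d/\delta)$ rows. The objective is chosen before the hash functions.

The next result uses the sliding-heavy condition of Rothchild et al. We take its failure probability to be zero and impose its noise conditions conditionally on the past. Symmetry of the noise is not needed.

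**Corollary 2 (Sliding-heavy gradients).** Run the vanilla method with $\rho=0$. Suppose that almost surely $\|g_t\|\le G_2$ and $g_t=g_t^S+g_t^N$, where:

- every nonzero coordinate $i$ of $g_t^S$ satisfies $|\sum_{l=t_1}^{t_2}g_l(i)|>\tau\|\sum_{l=t_1}^{t_2}g_l\|$ for some $t_1\le t\le t_2\le t_1+I$;
- conditionally on the past, $g_t^N$ has mean zero and $\mathbb E\|g_t^N\|^2\le G_2^2$.

Then, for a suitable step size,
$$R^2\lesssim \frac{LD}{T}+G_2\Big(1+\frac{I+1}{\tau\sqrt k}\Big)\sqrt{\frac{LD}{T}} .$$

**Remarks:**

1. The hard objectives may depend on the hyperparameters. The hyperparameters in the upper bounds depend only on the problem constants.
2. Exact gradients are admissible for every $\sigma$. Hence Theorems 1–3 are tight whenever $\sigma^2\le\epsilon^2(1+m_\alpha/k)$.
3. All upper bounds concern exact recovery. In particular, Corollary 2 shows that the accumulator itself needs no window. It does not show that a small sketch can represent that accumulator.

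## 5 Discussion

Error accumulation prevents small gradient entries from being lost, but it can apply them long after they were computed. For $\ell_1$-bounded gradients, this costs only a constant factor in the worst case. For $1<p<2$ and high dimension, it costs a polynomial factor, which a window of about $1/(\eta L)$ rounds removes. Windows were introduced in FetchSGD to protect the sketch from accumulated noise. Our results show that they can matter even with no sketch and no noise.

We leave open the effect of arbitrary schedules in Scenario 2, and whether randomized methods can beat the lower bound of Theorem 3.

# Appendix

Appendix A proves the upper bounds, Appendix B the lower bounds, and Appendix C the corollaries.

## A Upper Bounds

Throughout this appendix $\rho=0$, and
$$\gamma=\eta L\le\tfrac12,\qquad m=k/\gamma,\qquad n=\min\{d,kT\}.$$
Write $\operatorname{Av}[Q_t]=\frac1T\sum_{t=0}^{T-1}\mathbb EQ_t$. The weights $\pi_j=\gamma(1-\gamma)^{j-1}$, for $j\ge1$, satisfy
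$$\sum_j\pi_j=1,\qquad\sum_j j\pi_j=1/\gamma,\qquad\sum_j j^2\pi_j\le2/\gamma^2 .$$

Let $B\in(0,\infty]$ bound $\|\nabla f\|_p$ on all of $\mathbb R^d$. We take $B=G$ under Assumption 2 and $B=\infty$ otherwise. With the convention $\infty\cdot0=0$, define
$$\Psi(v)=\min_{v=v'+v''}\big\{L^2\|v'\|^2+LB\|v''\|_{p'}\big\}.$$
This function is convex, and it satisfies $\Psi(y+z)\le2\Psi(y)+2L^2\|z\|^2$.

### A.1 A Virtual Sequence with Finite Memory

The usual virtual sequence subtracts the whole accumulator from the iterate. We subtract only its deviation from a moving average, so only its *increments* need to be small.

Define the backlog $\hat e_t=w_t+\eta\sum_{l\le t}g_l$, and set $\hat e_t=e_t=0$ for $t\le0$. For the vanilla method, $\hat e_t=e_t$.

**Lemma 1.** Both methods satisfy
$$R^2\lesssim\frac D{\eta T}+\gamma\sigma^2+\sum_j\pi_j\operatorname{Av}[\Psi(\hat e_t-\hat e_{t-j})].$$

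*Proof.* Put $\bar e_t=\sum_j\pi_j\hat e_{t-j}$, $r_t=\hat e_t-\bar e_t$ and $x_t=w_t-r_t$. Since $\bar e_{t+1}-\bar e_t=\gamma r_t$, we have
$$x_0=0,\qquad x_{t+1}=x_t-\eta g_{t+1}+\gamma r_t .$$
Fix $t$, write $\Psi=\Psi(r_t)$, and let $r_t=r'+r''$ attain the minimum.

The function $\psi(w)=f(w+r'')-f(w)$ is $2L$-smooth and has $|\psi|\le B\|r''\|_{p'}$. Therefore
$$\|\nabla\psi\|^2\le4L(\psi-\inf\psi)\le8LB\|r''\|_{p'} .$$
It follows that
$$\|\nabla f(x_t)-\nabla f(w_t)\|^2\le2L^2\|r'\|^2+16LB\|r''\|_{p'}\le16\Psi .$$

Let $v=\nabla f(w_t)-Lr'$. Then $\|\nabla f(x_t)-v\|^2\le25\Psi$ and $\|v\|^2\ge\frac12\|\nabla f(w_t)\|^2-\Psi$. The update reads $x_{t+1}=x_t-\eta(v+\xi_{t+1})+\gamma r''$, and its last term changes $f$ by at most $\gamma B\|r''\|_{p'}\le\eta\Psi$. Conditioning on the past and using smoothness,
$$
\begin{aligned}
\mathbb E_tf(x_{t+1})
&\le f(x_t)-\eta\langle\nabla f(x_t),v\rangle+\tfrac{\eta\gamma}2(\|v\|^2+\sigma^2)+\eta\Psi\\
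&\le f(x_t)-\tfrac\eta8\|\nabla f(w_t)\|^2+14\eta\Psi+\tfrac{\eta\gamma}{2}\sigma^2 .
\end{aligned}
$$
The second line uses $\langle a,v\rangle\ge\frac12\|v\|^2-\frac12\|a-v\|^2$. Sum over $t$, and apply convexity of $\Psi$ to $r_t=\sum_j\pi_j(\hat e_t-\hat e_{t-j})$. ∎

### A.2 Size and Increments of the Accumulator

Put
$$\theta_t=\|e_t\|_\infty,\qquad X=\frac{\eta Gn^{1/p'}}k,\qquad Y=\eta\sqrt{\frac{\sigma^2+R^2}{k}} .$$

**Lemma 2.** Under Assumption 1, the vanilla method satisfies
$$\operatorname{Av}[\theta_t^2]\le(2X+Y)^2,\qquad\max_{t\le T}\mathbb E\|e_t\|^2\le kT(2X+Y)^2 .$$

*Proof.* Define $Z\ge0$ by
$$kTZ^2=\max_{t\le T}\mathbb E\Big[\|e_t\|^2+\sum_{l\le t}\|\Delta_l\|^2\Big].$$
Top-$k$ selection gives $k\theta_t^2\le\|\Delta_t\|^2$, so $\operatorname{Av}[\theta_t^2]\le Z^2$. It remains to show $Z\le2X+Y$.

We have both $\|e_t\|_{p'}\le d^{1/p'}\theta_t$ and $\|e_t\|_{p'}\le\|e_t\|^{2/p'}\theta_t^{1-2/p'}$. By Hölder's inequality, these give $\operatorname{Av}[\|e_t\|_{p'}]\le n^{1/p'}Z$.

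Since $e_t$ and $\Delta_t$ have disjoint supports,
$$\|e_t\|^2+\|\Delta_t\|^2=\|e_{t-1}+\eta g_t\|^2 .$$
Also $\mathbb E\langle e_{t-1},g_t\rangle\le G\,\mathbb E\|e_{t-1}\|_{p'}$. Summing over rounds gives
$$kTZ^2\le2\eta GTn^{1/p'}Z+\eta^2T(\sigma^2+R^2).$$
This says $Z^2\le2XZ+Y^2$, so $Z\le2X+Y$. ∎

**Lemma 3.** Under Assumption 1, the vanilla method satisfies, for every $j\ge1$,
$$\operatorname{Av}[\Psi(e_t-e_{t-j})]\lesssim\min\{L^2kjX^2,\ LB(kj)^{1/p'}X\}+j\gamma^2(\sigma^2+R^2).$$

*Proof.* The term $t=0$ vanishes. For $1\le t<T$, let $j'=\min\{j,t\}$. With sums over the $j'$ rounds ending at $t$,
$$e_t-e_{t-j}=v+z-\sum_l\Delta_l,\qquad v=\eta\sum_l\nabla f(w_{l-1}),\qquad z=\eta\sum_l\xi_l .$$
Here $\|v\|_p\le\eta j'G$ and $\mathbb E\|z\|^2\le j\eta^2\sigma^2$.

Let $K$ consist of the supports of these $\Delta_l$ together with the $\min\{d,kj'\}$ coordinates of $v$ of largest magnitude. Then $|K|\le2kj$. Let $y$ equal $e_t-e_{t-j}$ on $K$ and $v$ outside $K$, so that $e_t-e_{t-j}=y+z_{K^c}$.

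If $K^c$ is nonempty, then $kj'\le n$, and every entry of $v_{K^c}$ has magnitude at most $\|v\|_p(kj')^{-1/p}$. For $\nu\in\{2,p'\}$, this gives Stechkin's estimate
$$\|v_{K^c}\|_\nu\le\|v\|_p(kj')^{1/\nu-1/p}\le(kj)^{1/\nu}X .$$
Hence
$$\|y\|_\nu\le(2kj)^{1/\nu}(\theta_t+\theta_{t-j}+X).$$
Now use Lemma 2 and $\Psi(y)\le\min\{L^2\|y\|^2,LB\|y\|_{p'}\}$. With $W=\max\{X,Y\}$, we obtain
$$\operatorname{Av}[\Psi(y)]\lesssim\min\{L^2kjW^2,\ LB(kj)^{1/p'}W\}.$$
If $W=X$, this is the first term of the claim. If $W=Y$, the first entry of the minimum equals $j\gamma^2(\sigma^2+R^2)$. Finally, $\Psi(y+z_{K^c})\le2\Psi(y)+2L^2\|z\|^2$. ∎

### A.3 Convergence

**Proposition 1.** If $\gamma$ is below a small absolute constant, then
$$
R^2\lesssim\frac D{\eta T}+\gamma\sigma^2+G^2\cdot
\begin{cases}
n^{2/p'}/m&\text{vanilla, Assumption 1},\\
n^{1/p'}/m^{1/p}&\text{vanilla, Assumption 2},\\
m^{1-2/p}&\text{windowed, Assumption 1}.
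\end{cases}
$$
In the last case, $I=\lceil1/\gamma\rceil$ and $T$ is a multiple of $I$.

*Proof.* For the vanilla method, insert Lemma 3 into Lemma 1. Use $X=Gn^{1/p'}/(Lm)$ and Jensen's inequality $\sum_j\pi_j(kj)^{1/p'}\le m^{1/p'}$. This gives the stated bounds plus a term of order $\gamma R^2$. Since $R\le G$ is finite, that term can be absorbed on the left.

For the windowed method, each window is a vanilla run of length $I$, and the proof of Lemma 2 does not use the starting point. Let $R_\ell^2$ be the analogue of $R^2$ for window $\ell$. Every accumulator in that window, including the one discarded at its end, has second moment at most some
$$\mathcal E_\ell\lesssim I\eta^2\big(G^2(kI)^{2/p'}/k+\sigma^2+R_\ell^2\big).$$
Let $\bar{\mathcal E}$ be the mean of the $\mathcal E_\ell$. The mean of the $R_\ell^2$ is $R^2$.

The increment $\hat e_t-\hat e_{t-j}$ equals $e_t-e_{t-j}$ plus at most $j/I+1$ discarded accumulators. Each discarded accumulator occurs for at most $j$ values of $t$. By Cauchy–Schwarz,
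$$\operatorname{Av}[\|\hat e_t-\hat e_{t-j}\|^2]\le(j/I+3)^2\,\bar{\mathcal E}.$$
So the sum in Lemma 1 is at most a constant times
$$L^2\bar{\mathcal E}\lesssim G^2m^{1-2/p}+\gamma(\sigma^2+R^2),$$
and we absorb $\gamma R^2$ as before. ∎

*Proof of part 1 of Theorems 1–3.* Define
$$\phi(x)=\frac{s^{1-\alpha}\min\{d,Nx\}^\alpha}{x}.$$
Then $\phi(m_\alpha)=1$, and $x^{1-\alpha}\phi(x)$ is nonincreasing. Consequently,
$$
\phi(x)\le(m_\alpha/x)^{1-\alpha}\ \text{ for }x\ge m_\alpha,
\qquad
\phi(x)\ge(m_\alpha/x)^{1-\alpha}\ \text{ for }x\le m_\alpha. \tag{1}
$$
For constants $C_0,C_1\ge1$, choose $\eta$ and $T$ so that
$$m=C_1(k+k\sigma^2/\epsilon^2+m_\alpha),\qquad T=\lceil C_0N\rceil\lceil m/k\rceil .$$
Then $\gamma\le1/C_1$, and the first two terms of Proposition 1 are at most $\epsilon^2/C_0$ and $\epsilon^2/C_1$.

We also have $n\le4C_0\min\{d,Nm\}$ and $G^2=\epsilon^2s^{2/p-1}$. So the third term is at most $4C_0\epsilon^2\phi(m)^\kappa$, where $\kappa$ equals $1$, $1/p$ and $2/p-1$ in the three cases. By (1), $\phi(m)\le C_1^{-(1-\alpha)}$. Taking $C_0$ large and then $C_1$ large gives $R<\epsilon$. ∎

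## B Lower Bounds

In each proof we feed the method a constant vector $g$ with $\|g\|\ge\epsilon$ and record its iterates. We then construct an objective whose gradient is $g$ at each of them. By induction on the round, the method has the same iterates on that objective.

### B.1 Warm-up: Any Deterministic Sparse Method

*Proof of part 2 of Theorem 3.* Let $r=\lfloor s\rfloor$ and $b=\epsilon/\sqrt r$. Let $g$ equal $b$ on the first $r$ coordinates and zero elsewhere. Let $V_i$ be the set of values that coordinate $i$ takes among $w_0,\dots,w_{T-1}$, and define
$$f(w)=\sum_{i\le r}\int_0^{w(i)}\big(b-L\operatorname{dist}(x,V_i)\big)_+\,dx .$$
This function is $L$-smooth and has gradient $g$ at the iterates. Everywhere, $\|\nabla f\|_p\le br^{1/p}\le G$.

Each point of $V_i$ contributes area at most $b^2/L$, and $\sum_{i\le r}|V_i|\le r+\min\{k,r\}T$. Thus $f(0)-\inf f\le D$ whenever $T\le(N-1)\max\{1,r/k\}$. This range includes all $T\le T_0/4$. ∎

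### B.2 Interpolation

For $B\in(0,\infty]$, define
$$\omega(v)=\sup_{\|z\|_p\le B}\Big\{\langle z,v\rangle-\frac{\|z\|^2}L\Big\}.$$
This function is even and $B$-Lipschitz in $\ell_{p'}$. It satisfies $0\le\omega(v)\le\frac L4\|v\|^2$, with equality on the right if $B=\infty$. Moreover, $\omega(v)-\frac L4\|v\|^2$ is concave, because it equals $-1/L$ times the squared distance from $Lv/2$ to a convex set.

**Lemma 4.** Let $\|g\|_p\le B$. Suppose that finitely many points $w_t$ and numbers $h_t$ satisfy $|h_t-h_r|\le\omega(w_t-w_r)$ for all $r,t$. Then there is an $L$-smooth function $f$ such that

- $f(w_t)=\langle g,w_t\rangle+h_t$ and $\nabla f(w_t)=g$ for all $t$;
- $\|\nabla f\|_p\le2B$ everywhere;
- $\inf f\ge\min_tf(w_t)-\|g\|^2/L$.

*Proof.* Define
$$U(y)=\min_t\{h_t+\omega(y-w_t)\},\qquad H(w)=\sup_y\Big\{U(y)-\frac L2\|y-w\|^2\Big\}.$$
The hypothesis gives $U(w_t)=h_t$. The bound $\omega\le\frac L4\|\cdot\|^2$ gives
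$$U(w)\le H(w)\le h_t+\frac L2\|w-w_t\|^2\quad\text{for all }t. \tag{2}$$

The function $H+\frac L2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. On the other hand,
$$H(w)-\frac L2\|w\|^2=\sup_y\Big\{U(y)-\frac L4\|y\|^2-\frac L4\|y-2w\|^2\Big\}$$
is concave, because the expression in braces is jointly concave in $(y,w)$. Hence $H$ is differentiable and $L$-smooth. By (2), $H(w_t)=h_t$ and $\nabla H(w_t)=0$.

As a supremum of shifted translates of $U$, the function $H$ is $B$-Lipschitz in $\ell_{p'}$. So $f=\langle g,\cdot\rangle+H$ has the first two properties. For the third, use $H\ge U$ and take $z=-g$ in the definition of $\omega$. ∎

### B.3 The Vanilla Method on a Constant Gradient

Let $g(1)\ge g(2)\ge\dots\ge0$. In round $t$ the accumulator receives $a_tg$, where $a_t\ge0$ is determined by the step sizes and momentum. Write $A_t=\sum_{l\le t}a_l$, with $A_t=0$ for $t\le0$, and write $A(P)=\sum_{l\in P}a_l$. All entries of $e_t$ and $\Delta_t$ are nonnegative, and $w_t=e_t-A_tg$. Therefore
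$$\langle g,w_t\rangle\ge-A_t\|g\|^2. \tag{3}$$

**Lemma 5.** If $1\le j\le t$ and $kj\le d$, then each of the $k$ entries selected in round $t$ is at least $g(kj)(A_t-A_{t-j})$.

*Proof.* At least $k$ of the first $kj$ coordinates were not selected in the preceding $j-1$ rounds. Each of them has at least the stated value in $q_t$. ∎

For the rest of this subsection, fix constant $\eta$ and $\rho$, and assume $N\ge4$ and $d\ge2k$. Then $a_t=\eta(1+\rho+\dots+\rho^{t-1})$ is nondecreasing and $a_t/t$ is nonincreasing. Define
$$
t_*=\min\Big\{t:A_t>\frac{D}{4\epsilon^2}\Big\},\qquad
\mu=\frac{kt_*}N,\qquad
J=\min\Big\{t_*,\Big\lfloor\frac{d-1}k\Big\rfloor\Big\},\qquad n=kJ .
$$
Since $a_{t_*}\ge A_{t_*}/t_*$ and $k\lfloor(d-1)/k\rfloor\ge d-k$,
$$La_t\ge\frac k{4\mu}\quad\text{for }t\ge t_*,\qquad n\ge\tfrac12\min\{d,N\mu\}. \tag{4}$$

Before round $t_*$, the initial gap $D$ pays for the descent. The next lemma shows when the delayed updates can pay for it afterwards.

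**Lemma 6.** Let $g=(\epsilon,b,\dots,b,0,\dots,0)$, with $n$ copies of $b>0$ and $nb^2\le\epsilon^2$. Put $\Lambda=nb$, and suppose that
$$
\Lambda^2\ge128\mu\epsilon^2,\qquad
B\ge\max\Big\{8\epsilon,\ \|g\|_p,\ \frac{8\epsilon^2(128\mu)^{1/p}}{\Lambda}\Big\}. \tag{5}
$$
Then for every $T$, some objective has gradient $g$ at $w_0,\dots,w_T$ and satisfies $\|\nabla f\|_p\le2B$ everywhere.

*Proof.* Set $h_t=2\epsilon^2(A_t-A_{t_*-1})_+$. If Lemma 4 applies, then $f(0)=0$, and (3) gives $f(w_t)\ge-2\epsilon^2A_{t_*-1}\ge-D/2$. Hence $\inf f\ge-D/2-2\epsilon^2/L\ge-D$, as required.

To check the hypothesis of Lemma 4, fix $r<t$. Let $v=w_r-w_t=\sum_{r<l\le t}\Delta_l$, and let $P$ be the set of rounds in $(r,t]$ that are at least $t_*$. We must show that
$$\omega(v)\ge2\epsilon^2A(P).$$

**Long intervals: $LA(P)\ge32$.** The first coordinate satisfies $v(1)+e_t(1)\ge\epsilon A(P)$. Also $e_t(1)\le\|\Delta_t\|_\infty\le\|v\|_\infty$. So some coordinate of $v$ is at least $\epsilon A(P)/2$. Let $z$ equal $8\epsilon$ on that coordinate and zero elsewhere. Then $\|z\|_p\le B$, and
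$$\omega(v)\ge4\epsilon^2A(P)-64\epsilon^2/L\ge2\epsilon^2A(P).$$

**Short intervals: $LA(P)<32$.** By (4),
$$k|P|\le4\mu LA(P)\le128\mu .$$
Every $l\in P$ has $l\ge J$. Since $a_{l'}\ge a_l\,l'/l$ for $l'\le l$, we get $A_l-A_{l-J}\ge Ja_l/2$. Lemma 5 then gives $\|\Delta_l\|_1\ge\Lambda a_l/2$.

Let $z$ equal $\zeta=8\epsilon^2/\Lambda$ on the union of the supports of $\Delta_l$ over $l\in P$, and zero elsewhere. It has at most $k|P|$ nonzero entries, so $\|z\|_p\le B$ by (5). Furthermore,
$$
\langle z,v\rangle\ge\zeta\sum_{l\in P}\|\Delta_l\|_1\ge4\epsilon^2A(P),
\qquad
\frac{\|z\|^2}L\le4\mu\zeta^2A(P)\le2\epsilon^2A(P),
$$
where the last step uses (5). Subtracting proves the claim. ∎

*Proof of part 2 of Theorems 1 and 2.* If $N<2^{20}$ or $m_\alpha<2k$, then $T_\alpha\le CT_0$, and Theorem 3 applies. Otherwise $d\ge m_\alpha\ge2k$, so the notation above is available.

If $T<t_*$, apply Lemma 4 with $g=(\epsilon,0,\dots,0)$, $h_t=0$ and $B=\epsilon$. By (3), the resulting function is an objective, and it satisfies Assumption 2.

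Now suppose $t_*\le T\le cT_\alpha$. Then $\mu\le2cm_\alpha$. Put
$$\bar s=\min\{s,n\},\qquad b=\frac\epsilon4\,\bar s^{\,1/p-1/2}n^{-1/p},\qquad M_a=\bar s^{\,1-a}n^a .$$
We have $nb^2\le\epsilon^2$ and $\|g\|_p\le\epsilon+G/4\le G/2$. Since $G\ge\epsilon\bar s^{\,1/p-1/2}$, we also have
$$\Lambda^2=\frac{\epsilon^2}{16}M_{2-2/p},\qquad G\Lambda\ge\frac{\epsilon^2}4M_{p-1}^{1/p}.$$

Take $B=\infty$ for Theorem 1 and $B=G/2$ for Theorem 2. The quantity $M_a$ is nondecreasing in $a$, and $p-1\le2-2/p$. So in both cases, (5) follows from $M_\alpha\ge2^{19}\mu$.

Finally, $M_\alpha=\min\{n,s^{1-\alpha}n^\alpha\}$. By (4) and (1),
$$
\frac{M_\alpha}\mu\ge\frac12\min\Big\{\frac d\mu,\ N,\ \phi(\mu)\Big\}
\ge\frac12\min\Big\{\frac1{2c},\ 2^{20},\ (2c)^{-(1-\alpha)}\Big\}.
$$
This is at least $2^{19}$ when $c$ is small enough. Lemma 6 gives the required objective. ∎

### B.4 Arbitrary Schedules

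*Proof of Theorem 4.* Let $\beta^2=40\lambda\epsilon^2/N$, which is at most $\epsilon^2/\lambda$. Set $g(1)=\epsilon$, $g(i)=\beta/\sqrt i$ for $2\le i\le kT$, and $g(i)=0$ otherwise. Then $\|g\|^2\le2\epsilon^2$. If $c$ is small enough, the bound on $kT$ also gives
$$\|g\|_p\le\epsilon+C\beta(kT)^{1/p-1/2}\le G .$$

Lemma 5 shows that
$$\|\Delta_r\|^2\ge\frac{\beta^2(A_r-A_{r-j})^2}{j}\qquad(1\le r\le T,\ j\ge1). \tag{6}$$
The case $j>r$ follows from the case $j=r$.

Fix $1\le t\le T$, and partition the rounds $1,\dots,t$ into at most $\lambda$ nonempty blocks
$$P_\ell=\{r\ge1:2^\ell\le t+1-r<2^{\ell+1}\}.$$
For $P_0=\{t\}$, (6) gives $\|\Delta_t\|^2\ge\beta^2A(P_0)^2$. For $\ell\ge1$, the block $P_{\ell-1}$ has $2^{\ell-1}$ rounds, and the window of length $2^{\ell+1}$ ending at any one of them contains $P_\ell$. So (6) gives
$$\sum_{r\in P_{\ell-1}}\|\Delta_r\|^2\ge\frac{\beta^2A(P_\ell)^2}{4}.$$
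Combining these bounds and applying Cauchy–Schwarz,
$$\sum_{r\le t}\|\Delta_r\|^2\ge\frac{\beta^2}5\sum_\ell A(P_\ell)^2\ge\frac{\beta^2A_t^2}{5\lambda}.$$

Apply Lemma 4 with $B=\infty$ and $h_t=\frac L4\sum_{r\le t}\|\Delta_r\|^2$. Its hypothesis holds because the updates have nonnegative inner products. By (3),
$$f(w_t)\ge-2\epsilon^2A_t+\frac{L\beta^2A_t^2}{20\lambda}\ge-\frac{20\lambda\epsilon^4}{L\beta^2}=-\frac D2 .$$
Thus $f(0)=0$ and $\inf f\ge-D/2-2\epsilon^2/L\ge-D$. ∎

## C Proofs of the Corollaries

*Proof of Corollary 1.* In each construction, all gradients, momenta, accumulators and updates of the vanilla run are supported on $S=\operatorname{supp}g$. This set does not depend on the hashes, and $|S|\le\max\{s,kT+1\}$.

In one row of the sketch, coordinate $i$ collides with $S\setminus\{i\}$ with probability at most $1/8$. With $r$ independent rows, Hoeffding's inequality bounds the probability of collisions in at least half of the rows by $e^{-9r/32}$. So with probability at least $1-\delta$, every one of the $d$ coordinates avoids collisions in a strict majority of rows.

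On this event, the median estimator is exact for all vectors supported on $S$ simultaneously. By linearity of the sketch and induction on the round, FetchSGD has the same iterates as the vanilla method. ∎

*Proof of Corollary 2.* At most $(I+1)^2$ admissible windows contain round $t$, and each has at most $1/\tau^2$ heavy coordinates. So $g_t^S$ has at most $(I+1)^2/\tau^2$ nonzero entries. With expectations conditional on the past,
$$
\|\nabla f(w_{t-1})\|_1=\|\mathbb Eg_t^S\|_1
\le\frac{I+1}\tau\,\mathbb E\|g_t^S\|
\le\frac{2(I+1)G_2}\tau .
$$
Thus Assumption 1 holds with $p=1$ and $G=2(I+1)G_2/\tau$, and we may take $\sigma=G_2$. Proposition 1 gives
$$R^2\lesssim\frac D{\eta T}+\eta L\Big(G_2^2+\frac{G^2}k\Big).$$
Choosing $\eta=\min\big\{c/L,\ \sqrt{D/(LT(G_2^2+G^2/k))}\big\}$ completes the proof. ∎
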